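# Halving with a Waiting Room: The Exact Value of Deferral in Box Thirding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Box Thirding (B3) imitates a round of Sequential Halving online: among three arms it lifts the best, discards the worst and defers the median. We ask how well such a round can be imitated if at most $m$ arms may wait and a released arm can no longer be compared. We measure the total quantile lost relative to the true top half.

Among rules that lift and discard in pairs, as B3 does, a single box is optimal on every input, even against rules that see the future. On $n$ arms in random order its regret is $\rho_m n+O(1)$, with an explicit $\rho_m\sim\pi^2/(192m^2)$. B3 defers order $\log n$ arms, yet it misplaces one arm in eight and has larger regret than a single box with $m=2$. If $n$ is known and pairing is not required, the optimal regret is $\frac14\ln(1+n/m^2)+O(1)$ for every $m\ge2$, and $\Theta(n^{1/3})$ for $m=1$.

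## 1 Introduction

In fixed-budget Best Arm Identification (BAI), Sequential Halving (SH) scores every surviving arm and keeps the better half [11]. A round cannot end until all its arms have been scored, so SH must choose the number of arms in advance.

Hwang and Park [10] remove this requirement with Box Thirding. Arms arrive at a level one at a time and enter a box of size three. A full box lifts its best arm to the next level, discards its worst, and shifts its median to another box. Asymptotically half of the arms are lifted. By analogy with the remedian [19], the cascade of deferred arms is meant to supply the median threshold that SH would have used.

This raises a question that, to our knowledge, has not been asked: *how much accuracy does a deferred arm buy?* A deferred arm has two uses. Its own fate can be decided later, and it serves as a reference for other arms. We study both in one model, a *sieve* with room for $m$ waiting arms.

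B3 releases arms in pairs, one lifted and one discarded, which keeps its throughput deterministic without a horizon. For paired sieves we find an exactly optimal rule, *Single Box* (SB). It is described in Section 3 and is simpler than B3, since the middle arms just stay where they are.

When the number of arms is known, the error has two sources: learning the median early in the stream, and meeting the quota late in the stream. Each costs $\frac18\ln(n/m^2)$ up to an additive constant. We attain this total for all $m\ge2$, that is, as soon as three arms fit in a box. Section 4 states these results and a consequence for BAI. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Setup and Notations

An even number $n$ of arms arrive one at a time, each with a score. In BAI the score is the average of the fresh rewards collected at the current level. Ties are broken at random.

**Definition 2.1 (Sieve).** After each arrival, a *sieve of capacity $m$* may compare the arms it holds, including the newcomer. It may then release any of them, each irrevocably lifted or discarded. At most $m$ arms may remain for the next arrival. At the end all arms are released, and exactly $n/2$ must have been lifted. The sieve is *paired* if the numbers lifted and discarded are equal after every step.

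A sieve may randomize and remember the outcomes of past comparisons, but it accesses scores only through comparisons.

Except in Theorem 4.1, the arms arrive in uniformly random order. This holds at the base level of B3 for every bandit instance. We may then take the scores to be independent uniform variables $U_i$ on $[0,1]$, called *quantiles*. The *regret* is
$$
\mathbb E\Big[\sum_{i\text{ in the top half}}U_i-\sum_{i\text{ lifted}}U_i\Big].
$$
Let $R^{\rm pair}(n,m)$ be its minimum over paired sieves and $R^{\rm fix}(n,m)$ its minimum over all sieves. In both cases the sieve may know $n$. An arm is *misplaced* if the sieve and SH treat it differently.

The constants $C,c>0$ and those in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. In particular, they do not depend on $m$.

### 2.2 Related Work

#### 2.2.1 Halving in the anytime setting

SH can be made anytime by doubling and bracketing [22], and Pilliat [16] gives a confidence-bound alternative. The closest algorithm to B3 is ASHA [12]. It promotes an arm once that arm is in the top fraction of those scored so far, and it keeps every unpromoted arm available. These works do not determine the best accuracy for a given number of waiting arms.

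#### 2.2.2 Online selection with a quota

Without deferral and with a known score distribution, our problem is the multisecretary problem. Its regret is bounded for finitely supported scores [2] and logarithmic for regular continuous ones [4, 13]. For uniform scores and quota $n/2$, Bray [4] places it between $\frac1{16}\ln n-\frac14$ and $\frac18\ln(n+1)$.

Ajtai, Megiddo and Waarts [1] study rank sums when only comparisons are observed. Xie, Ma and Xin [21] allow decisions to be delayed by a fixed number of periods, whereas a sieve chooses which arms wait.

#### 2.2.3 Selection with limited storage

Rubin and Samuels [20] study the choice of one candidate with finite memory. Munro and Paterson [15] show that finding the exact median of a random-order stream takes $\Theta(\sqrt n)$ stored items. Their algorithm keeps a central window and is a close relative of SB.

McGregor and Valiant [14] obtain rank error $n^{1/3+o(1)}$ with constant storage, by moving stored items while tracking their approximate ranks. That guarantee concerns one final item, not the accumulated cost of decisions under a quota. Qiao and Zhang [17] attain the optimal $k$-secretary ratio $1-O(k^{-1/2})$ with $O(\log k)$ memory, which gives regret $O(\sqrt n)$ here.

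## 3 The Single Box Algorithm

### 3.1 Box Operations and Main Algorithm

> **Algorithm 1: Single Box with capacity $m$**
>
> 1. Put each arriving arm in the box.
> 2. Whenever the box holds $m+1$ arms, lift the largest and discard the smallest.
> 3. When the stream ends, lift the upper half of the box and discard the rest.

For $m=1$ this is a knockout round. For $m=2$ it is the ternary rule of B3 with the SHIFT operation removed.

### 3.2 Justification of the Single Box Algorithm

Fix any threshold, and call an arm *high* if its score exceeds it. SB discards a high arm only if every arm in the box is high. It lifts a low arm only if every arm is low. The number of high arms in the box is therefore a walk reflected at two barriers, and errors occur only at reflections. Since SB does not use the threshold, this holds for all thresholds at once.

Counting items above a threshold is a standard device for rank-driven processes [8], and the minimality of reflection is classical [9].

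### 3.3 A Variant for a Known Horizon

If $n$ is known, lifts and discards need to balance only at the end. Our second sieve, *Pivot Walk*, uses SB for the first and last $\Theta(m^2)$ arrivals. In between, it classifies each arrival against one waiting arm, the *pivot*.

A second slot makes the pivot movable. Among $k$ arrivals, the nearest one above the pivot is about $1/k$ higher in quantile, whatever the score distribution. Repeating this step moves the pivot by a prescribed amount with small relative error. The pivot first follows a Robbins–Monro recursion [18] toward the median. It then follows the threshold that would meet the remaining quota. Appendix A gives the full algorithm.

## 4 Theoretical Analysis

### 4.1 Loss and Error Profile

Put $x_i=U_i-\frac12$. Give arm $i$ the label $\sigma_i=1$ if it is lifted and $\sigma_i=-1$ otherwise. Define the *loss*
$$
W=\frac12\sum_i(|x_i|-\sigma_ix_i)
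=\int_0^{1/2}\#\{\text{lifted below }u\}\,du+\int_{1/2}^1\#\{\text{discarded above }u\}\,du.
$$
The $k$-th smallest quantile has mean $k/(n+1)$, so SH has expected loss $n/(8(n+1))$. Hence
$$
\text{regret}=\mathbb EW-\frac{n}{8(n+1)}.\tag{1}
$$

The *error profile* $e(u)$ of a rule is the limit, as $n\to\infty$, of the expected integrand at $u$ divided by $n$. For SB and B3, symmetry gives $e(u)=e(1-u)$. The regret per arm tends to $\int_0^1e$. Only $O(\sqrt n)$ arms lie between $\frac12$ and the sample median in expectation, so the misplaced fraction tends to $2e(\frac12)$.

### 4.2 Main Result

**Theorem 4.1 (Optimality on every input).** Fix any sequence of distinct scores and any paired sieve of capacity $m$, even one given all scores in advance. For every $k$, the $k$-th largest score lifted by SB is at least the $k$-th largest lifted by that sieve.

**Theorem 4.2 (Paired sieves).** The error profile of SB is
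$$
e_m(u)=\frac{2u-1}{2\big[(u/(1-u))^{2m}-1\big]}\quad(u>\tfrac12),\qquad e_m(\tfrac12)=\frac1{8m}.
$$
For all $m\ge1$ and even $n$,
$$
R^{\rm pair}(n,m)=\rho_mn+O(1),\qquad \rho_m=\int_0^1e_m(u)\,du\le\frac{\pi^2}{192m^2}.
$$
Moreover, $m^2\rho_m\to\pi^2/192$ as $m\to\infty$.

**Theorem 4.3 (Known horizon).** For all $m\ge2$ and even $n$,
$$
R^{\rm fix}(n,m)=\frac14\ln\Big(1+\frac n{m^2}\Big)+O(1).
$$
The lower bound holds even if released arms remain available for comparison.

**Theorem 4.4 (One waiting arm).** As $n\to\infty$, $R^{\rm fix}(n,1)=\Theta(n^{1/3})$.

The lower bound in Theorem 4.3 splits the loss between the first and second halves of the stream:
$$
W=\underbrace{W_1}_{\text{learning the median}}+\underbrace{W_2}_{\text{meeting the quota}}.
$$
We show that each term has expectation at least $\frac18\ln(n/m^2)-C$.

These theorems separate the two uses of deferral. As references, two waiting arms are as good as the whole history, up to an additive constant. Beyond that, doubling the capacity saves about $\frac12\ln2$ on average, until $m$ reaches $\sqrt n$.

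**Corollary 4.5 (Reproducing SH exactly).** The largest probability with which a paired sieve of capacity $m$ lifts exactly the top half is
$$
\binom n{n/2}^{-1}\sum_{j\in\mathbb Z}(-1)^j\binom n{n/2+j(m+1)}.
$$

**Remark 4.6.** Suppose a sieve does not know $n$ but must lift exactly half whenever the stream ends. Its numbers of lifts and discards can then never differ by more than $m+2$. Holding back the unmatched arms makes it a paired sieve of capacity $2m+2$. The optimal regret without a horizon is therefore $\Theta(n/m^2)$ for $n\ge Cm^2$, even if pairing is not imposed.

**Remark 4.7.** The bound on $W_2$ allows the sieve to observe the quantiles. It thus gives regret at least $\frac18\ln n-C$ in the classical uniform multisecretary problem, matching the upper bound in [4].

### 4.3 Comparison with B3

**Proposition 4.8.** Let $G(v)=3v^2-2v^3$, and let $G^j$ be its $j$-th iterate. One level of B3 has error profile
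$$
e_{\rm B3}(v)=\sum_{j\ge0}3^{-j-1}\,G^j(v)^3\qquad(v\le\tfrac12).
$$
It satisfies $e_{\rm B3}(\frac12)=e_2(\frac12)=\frac1{16}$, and $e_{\rm B3}(v)>e_2(v)$ for $0<v<\frac12$.

Thus the decisions of B3 do not converge to those of SH, although the remedian converges to the median. The formulas above give the following limits. The bound for B3 uses the first two terms of its series.

| Rule | Capacity | Misplaced fraction | Regret per arm |
|---|---|---|---|
| SB | $1$ | $1/4$ | $1/24$ |
| B3 | $\Theta(\log n)$ | $1/8$ | $>0.0128$ |
| SB | $2$ | $1/8$ | $(10/3-\pi)/16\approx0.0120$ |
| SB | $m$ | $1/(4m)$ | $\sim\pi^2/(192m^2)$ |

### 4.4 Retention of the Best Arm

Place one sieve at each level $l\ge0$, and score an entering arm by $T_l=\lceil r_0^l\rceil$ fresh pulls, where $r_0>1$. Consider an infinite stream of $\mathcal N(0,1)$ arms containing one $\mathcal N(\epsilon,1)$ arm at position $i$. Let $P$ be the limit, as $i\to\infty$, of the probability that this arm is lifted at every level.

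**Corollary 4.9.** For B3, or for SB with any fixed capacity,
$$
P=\prod_{l\ge0}\psi(\epsilon\sqrt{T_l}),\qquad
\psi(x)=\Phi(x)-\int_{\mathbb R}e(\Phi(z))\,x\exp(xz-x^2/2)\,dz,
$$
where $\Phi$ is the standard normal distribution function. Writing $P_m$ for SB with capacity $m$, for every $\epsilon>0$,
$$
P_{\rm B3}<P_2<P_3<\cdots,\qquad \lim_{m\to\infty}P_m=\prod_{l\ge0}\Phi(\epsilon\sqrt{T_l}).
$$

The last product is the retention probability under exact median thresholds.

## 5 Conclusion

We determined the optimal regret of online halving with $m\ge2$ waiting arms up to an additive constant, both with and without pairing. One consequence is a simple change to B3. Leaving the median in its box reduces both storage and regret at each level, with the same asymptotic throughput.

The additive constant in our analysis of Pivot Walk is very large, so that construction identifies the limit and is not meant for practice. Our optimality statements also concern a single level. How best to divide a fixed capacity among the levels of a general bandit instance remains open.

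## Appendix A: The Full Pivot Walk Algorithm

Let $m\ge2$, $t_j=j^{24}$, $\ell_j=t_{j+1}-t_j$ and $g_j=j^{22}$. Let $j_0$ be the least even integer with $j_0\ge300$ and $t_{j_0}\ge m^2$. Then $t_{j_0}\le Cm^2$, and $\ell_j/t_j\le26/j$ for $j\ge j_0$.

If $n<4t_{j_0}$, run SB throughout. Otherwise let $j_1$ be the least integer with $t_{j_1}\ge n/2$, so that $t_{j_1}\le3n/4$. Write $I$ for the current sum of assigned labels.

In Phases 2 and 3, each arrival is labelled at once: $+1$ if it is above the pivot and $-1$ otherwise. An arm kept as a reference is released later with that label. If $|I|$ ever equals the number of remaining arrivals, all of them receive the label that the quota forces.

> **MOVE$(d,j)$**, for $|d|\le1$, occupies $g_j$ arrivals. If $|d|<j^{-14}$, keep the pivot. Otherwise set $J=j^4$ and $k=\lceil J/|d|\rceil-1$, and repeat the following $J$ times.
>
> Among the next $k$ arrivals, keep the one nearest to the pivot on the side given by the sign of $d$. If there is one, it becomes the pivot.

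This needs two slots and $Jk\le J^2/|d|\le g_j$ arrivals. The pivot is fixed for the remainder.

> **Algorithm 2: Pivot Walk**
>
> **Phase 1.** Run SB on the first $t_{j_0}$ arms, including its final split. Keep an arm adjacent to that split as the pivot.
>
> **Phase 2.** For $j=j_0,j_0+1,\dots$, take a block of $\ell_j$ arrivals. Keep the pivot for the first $\ell_j-g_j$, and let $\bar\sigma$ be their mean label. Then call MOVE$(\ell_j\bar\sigma/(2t_{j+1}),j)$. Stop when $t_{j_1}$ arrivals remain, making no move in an incomplete block.
>
> **Phase 3.** Set $z_{j_1+1}=0$. For $j=j_1,\dots,j_0+1$, when $t_j$ arrivals remain, set $z_j=I/(2t_j)$ and call MOVE$(z_j-z_{j+1},j)$. Then keep the pivot until $t_{j-1}$ arrivals remain.
>
> **Phase 4.** Release the pivot and set $K=1+\lfloor8|I|/m\rfloor$. If $m<64$ or $K>m$, meet the quota arbitrarily. Otherwise divide the last $t_{j_0}$ arrivals into $K$ runs of nearly equal lengths $s_i$. Choose integers $I_i\equiv s_i\pmod 2$ with sum $-I$ and $|I_i|\le m/4$. Apply SB to each run, cutting its final sorted box so that the labels of the run sum to $I_i$.

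To find the $I_i$, take integers of the right parity in $(-I/K-2,-I/K]$ and raise some of them by two. This gives $|I_i|\le m/8+2\le m/4$.

## Appendix B: Notations and Known Inequalities

We write $\|Z\|=(\mathbb EZ^2)^{1/2}$, and $[y]$ for the projection of $y$ onto $[-\frac12,\frac12]$. A pivot has *offset* $y$ if its quantile is $\frac12+y$. A new arm classified against it has mean label $-2y$ and mean loss $y^2/2$.

Besides the inequalities of Hoeffding and Doob, we use two facts.

1. **Hypergeometric bound.** Sample $d\le q$ of $2q$ items, half of which are marked. Each possible marked count $k$ has probability $\binom dk\binom{2q-d}{q-k}/\binom{2q}q\le C/\sqrt d$.
2. **Littlewood–Offord bound [6].** A sum of $d$ independent fair signs with weights at least $a$ lies in a given open interval of length $2a$ with probability at most $1/\sqrt d$.

## Appendix C: Proofs of Theoretical Results

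### C.1 Theorem 4.1 and Corollary 4.5

Any paired sieve must release its $k$-th pair by arrival $\min(m-1+2k,n)$. Postponing releases changes no label, so we may assume that the competitor releases its pairs at the same times as SB.

Fix a threshold. Let $X$ count the high arms discarded by SB so far and $Y$ the low arms it has lifted. Define $X',Y'$ likewise for the competitor. We show by induction that $X\le X'$ and $Y\le Y'$.

Suppose $A$ high arms have arrived before the $k$-th release. Then SB holds $A-(k-1)+Y-X$ high arms, and the competitor holds $A-(k-1)+Y'-X'$. The first inequality could fail only if $X=X'$ and SB now discards a high arm. In that case all arms of SB are high. The competitor holds equally many arms and, since $Y'\ge Y$, at least as many high ones. So it also discards a high arm. The second inequality is symmetric.

At the end, SB has lifted at least as many arms above every threshold. This proves the theorem.

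For the corollary, put the threshold at the sample median. Let $S_t$ be the number of high arms minus the number of low arms among the first $t$. Until SB errs, $S_t$ is also this difference within its box. Hence SB makes no error exactly when $\max_t|S_t|\le m$. The stated formula is the reflection-principle count for a simple random walk bridge [7]. ∎

### C.2 Theorem 4.2

By Theorem 4.1 it suffices to analyze SB. Fix $u=\frac12+\delta\in(\frac12,1)$, and put $v=1-u$ and $r=(v/u)^2\le\exp(-8\delta)$.

Let $H_k$ be the number of arms above $u$ in the box after the $k$-th release, where $H_0$ is counted after $m-1$ arrivals. Let $X_k$ be the number discarded above $u$. Then $H_k$ is $H_{k-1}+\zeta_k$ clipped to $[0,m-1]$. Here the $\zeta_k$ are independent and equal $1,0,-1$ with probabilities $v^2,2uv,u^2$. The count $X_k$ increases exactly when $H_{k-1}+\zeta_k=m$.

**Step 1: The error rate.** Define
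$$
f(h)=\sum_{i=1}^h\frac{r^{-i}-1}{r^{-m}-1},\qquad f(-1)=f(0)=0.
$$
Then $f(m)=f(m-1)+1$ and $0\le f(h)\le mr^{m-h}$. Since $v^2/r=u^2$, for $0\le h<m$ we have
$$
\mathbb Ef(h+\zeta_1)-f(h)=\frac{u^2-v^2}{r^{-m}-1}=2e_m(u).
$$
Consequently,
$$
\mathbb EX_k=2k\,e_m(u)+\mathbb Ef(H_0)-\mathbb Ef(H_k).\tag{2}
$$
This gives the profile for $u>\frac12$. At $u=\frac12$ the chain has a uniform stationary law, so each release discards a high arm with limiting probability $1/(4m)$. Thus $e_m(\frac12)=1/(8m)$.

Substituting $\omega=\ln(u/v)$ gives
$$
\rho_m=\int_0^\infty\frac{\tanh(\omega/2)\operatorname{sech}^2(\omega/2)}{4(\exp(2m\omega)-1)}\,d\omega
\le\frac18\int_0^\infty\frac{\omega\,d\omega}{\exp(2m\omega)-1}=\frac{\pi^2}{192m^2}.
$$
Rescaling $\omega$ by $m$ and using dominated convergence gives asymptotic equality.

**Step 2: The initial term.** Since $H_0\sim\mathrm{Bin}(m-1,v)$,
$$
\mathbb Ef(H_0)\le m(v/u)^{m+1}\le m\exp(-4m\delta).
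$$
This integrates to at most $\frac14$. By (2) and symmetry, the pairs released during $s$ arrivals have expected loss at most
$$
\rho_ms+\tfrac12.\tag{3}
$$

**Step 3: The final box.** After $s\ge m$ arrivals, the box holds $m'\in\{m-1,m\}$ arms, and $k=(s-m')/2$ pairs have left. Let $H$ count the high arms in the box, and let $A_s\sim\mathrm{Bin}(s,v)$ count the high arrivals. Dropping the upper clipping gives
$$
H\le\max\{A_s-k,\;M+1\},\qquad M=\max_{0\le i\le k}\sum_{i<l\le k}\zeta_l.\tag{4}
$$
As $\mathbb Er^{-\zeta_1}=1$, Doob's inequality gives $\mathbb P(M\ge h)\le r^h$.

If $n<m$, the regret is zero and $\rho_mn=O(1)$. If $m=1$, the final box is empty and (2) has no correction terms. Otherwise take $s=n$. The final split discards $F=(H-m'/2)_+$ high arms, and
$$
F\le(A_n-n/2)_++m\mathbf 1\{M\ge m'/2\},\qquad f(H_k)\le F+mr^{m/2}.
$$
The term $(A_n-n/2)_+$ counts the high arms discarded by SH, so its expectation integrates to at most $\frac1{16}$. Since $m'\ge m/2$, the other terms integrate to $O(1)$. Therefore $\mathbb EW=2k\rho_m+O(1)=n\rho_m+O(1)$, and (1) finishes the proof. ∎

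We will need one more consequence of (4).

**Lemma C.1.** Let $s\ge m\ge64$. After $s$ arrivals, ignore the $\lceil m/4\rceil$ highest and the $\lceil m/4\rceil$ lowest arms in the box. Let $Z$ be the largest $|x_i|$ among the rest. Then $\|Z\|\le C(1/m+m/s)$.

*Proof.* If one of these arms exceeds $\frac12+\delta$, then (4) gives $M\ge m/4$ or $A_s\ge s/2-m/4$. For $\delta\ge m/s$, these events have probabilities at most $\exp(-2m\delta)$ and $\exp(-s\delta^2/2)$. By symmetry, $\mathbb P(Z>\delta)\le4\exp(-m\delta/2)$ in this range. Integrating gives the claim. ∎

### C.3 Theorem 4.3: Lower Bound

We may assume $n\ge4m^2$. Put $h=n/2$, and let $\tau_i$ be the step at which arm $i$ is released.

**Step 1: Learning the median.** Let $\mathcal F_t$ be generated by the sieve's randomness and the relative order of all the first $t$ arms. If arm $i$ is the $k_i(t)$-th smallest among them, then
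$$
\hat x_i(t)=\mathbb E[x_i\mid\mathcal F_t]=\frac{2k_i(t)-t-1}{2(t+1)}.
$$
Releasing it at time $t$ has conditional expected loss at least
$$
c_i(t)=\tfrac12\big(\mathbb E[|x_i|\mid\mathcal F_t]-|\hat x_i(t)|\big).
$$
A uniform order statistic has variance at most $1/(4t)$, so $c_i(t)\le1/(4\sqrt t)$. At most $m$ arms are waiting at time $h$. Hence
$$
\mathbb EW_1\ge\sum_{i\le h}\mathbb Ec_i(\tau_i\wedge h)-C.
$$
The rank on arrival is uniform, which gives $\mathbb Ec_i(i)\ge1/(8(i+1))$.

The numerator of $\hat x_i(t)$ is an integer that moves by $\pm1$. So the martingale $\hat x_i$ cannot change sign without visiting zero. It follows that $c_i$ has zero drift unless $i$ is the current median, in which case its drift is $-1/(4(t+2))$.

For odd $t$, let $p_t$ be the probability that the current median is waiting after step $t$. Optional stopping gives
$$
\mathbb EW_1\ge\frac18\ln n-\sum_{t<h,\ t\text{ odd}}\frac{p_t}{4(t+2)}-C.\tag{5}
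$$

We bound $p_t$ in the spirit of [15]. Let $1\le d\le t/2$. The median is among the last $d$ arrivals with probability $d/t$. Otherwise, to be waiting at time $t$ it must be one of the at most $m$ arms waiting at time $t-d$.

An arm of given rank at time $t-d$ becomes the median only if a specified number of the last $d$ arrivals fall below the median. By the hypergeometric bound, this has probability at most $C/\sqrt d$. Thus $p_t\le d/t+Cm/\sqrt d$.

For $t\ge64m^2$, the choice $d=\lceil(mt)^{2/3}\rceil$ gives $p_t\le C(m^2/t)^{1/3}$. For smaller $t$, use $p_t\le1$. The sum in (5) is then at most $\frac18\ln m^2+C$, so $\mathbb EW_1\ge\frac18\ln(n/m^2)-C$.

**Step 2: Meeting the quota.** Now let the sieve observe the quantiles. We price the quota with a martingale multiplier, in the spirit of information-relaxation duality [5]. Set $a_t=1/(2(n-t))$ for $h<t\le n-m^2$, and $a_t=0$ otherwise. Let
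$$
\lambda_t=\sum_{i\le t}a_i\operatorname{sign}(x_i).
$$
Since $\sum_i\sigma_i=0$,
$$
2W_2=\sum_{i>h}\big(|x_i|-\sigma_i(x_i-\lambda_n)\big)+\lambda_n\sum_{i\le h}\sigma_i.\tag{6}
$$
Labels assigned by time $h$ are independent of $\lambda_n$. Hence the last term has expectation at least $-m\|\lambda_n\|\ge-C$.

For $i>h$, optional stopping gives
$$
\mathbb E\sigma_i(x_i-\lambda_n)\le\mathbb E|x_i-\lambda_{\tau_i}|
=\mathbb E|x_i-\lambda_i|+\sum_{t\ge i}\mathbb E\big[\mathbf 1\{\tau_i>t\}(a_{t+1}-|x_i-\lambda_t|)_+\big].\tag{7}
$$
Averaging first over the sign of $x_i$, and then over $|x_i|$, we obtain
$$
\mathbb E|x_i-\lambda_i|=\mathbb E\max\big\{\big||x_i|-a_i\big|,|\lambda_{i-1}|\big\}
\le\tfrac14-a_i+2a_i^2+\mathbb E\lambda_{i-1}^2+2a_i\mathbb E|\lambda_{i-1}|.
$$
If $q=n-i\ge m^2$, then $\mathbb E\lambda_{i-1}^2\le1/(4q)$, and so
$$
\mathbb E|x_i|-\mathbb E|x_i-\lambda_i|\ge\frac1{4q}-Cq^{-3/2}.
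$$
For each of the last $m^2$ arms, this difference is at least $-C/m^2$. The sum over $i>h$ is therefore at least $\frac14\ln(n/m^2)-C$.

It remains to bound the last term of (7), summed over $i>h$. This is at most $\sum_ta_{t+1}N_t$, where $N_t$ is the expected number of waiting arms $i>h$ within $a_{t+1}$ of $\lambda_t$. Let $q=n-t-1\ge m^2$ and $d=\lfloor(mq)^{2/3}\rfloor\le q$. There are two kinds of such arms.

- *The last $d$ arrivals.* Given all signs, each $x_i$ has density at most $2$. These arms contribute at most $4a_{t+1}d=2d/q$.
- *Arms already waiting at time $t-d$.* There are at most $m$, and none unless $t-d>h$. The increment $\lambda_t-\lambda_{t-d}$ is then a sum of $d$ fresh signs with weights at least $a_{t+1}/2$. By the Littlewood–Offord bound, these arms contribute at most $Cm/\sqrt d$.

Thus $N_t\le C(m^2/q)^{1/3}$ and $\sum_ta_{t+1}N_t\le C$. By (6), $\mathbb EW_2\ge\frac18\ln(n/m^2)-C$. Adding the two steps and using (1) proves the lower bound. ∎

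### C.4 Theorem 4.3: Upper Bound

**Lemma C.2.** MOVE$(d,j)$ takes the offset monotonically from $y$ to $[y+d]+\eta$, where $\|\eta\|\le4j^{-2}\|d\|+j^{-14}$.

*Proof.* Condition on the past. By symmetry assume $d\ge0$. The case $d<j^{-14}$ is immediate.

Otherwise, in each repetition let $\Gamma_i$ be the smallest upward distance, modulo $1$, from the pivot to the $k$ arrivals. The $\Gamma_i$ are independent $\mathrm{Beta}(1,k)$ variables. The pivot advances by $\Gamma_i$, unless it is within $\Gamma_i$ of quantile $1$, in which case it stays. The final offset is therefore within $\max_i\Gamma_i$ of $[y+\sum_i\Gamma_i]$.

The choice of $k$ gives
$$
\Big|\mathbb E\sum_i\Gamma_i-d\Big|\le\frac dJ,\qquad
\operatorname{Var}\sum_i\Gamma_i\le\frac{d^2}J,\qquad
\mathbb E\max_i\Gamma_i^2\le\frac{2d^2}J.
$$
So the conditional $L^2$ error is at most $4d/\sqrt J=4dj^{-2}$. ∎

If $n<4t_{j_0}$, Theorem 4.2 gives regret $O(1)$. Otherwise we bound the loss of each phase.

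**Phase 1.** The expected loss is $O(1)$ by Theorem 4.2. The pivot's offset has norm at most $C/m$, by Lemma C.1 if $m\ge64$ and trivially otherwise.

**Phase 2.** This phase ends by time $n/2$, so no label is forced. Let $y_j$ be the offset at time $t_j$, and put $V_j=t_j\|y_j\|$. The requested move $d$ satisfies
$$
t_{j+1}(y_j+d)=t_jy_j+\tfrac12\ell_j(\bar\sigma+2y_j).
$$
The last term is conditionally centered, with variance at most $\ell_j^2/(4(\ell_j-g_j))\le\ell_j/4+g_j$. Since $\ell_j\le t_j$, both $t_{j+1}\|y_j+d\|$ and $t_{j+1}\|d\|$ are at most $(V_j^2+\ell_j/4+g_j)^{1/2}$. Lemma C.2 gives
$$
V_{j+1}\le(1+4j^{-2})(V_j^2+\ell_j/4+g_j)^{1/2}+2j^{10}.
$$
Squaring, with $(a+b)^2\le(1+j^{-2})a^2+(1+j^2)b^2$, yields
$$
V_{j+1}^2\le(1+Cj^{-2})(V_j^2+\ell_j/4)+Cj^{22}.
$$

As $V_{j_0}^2\le Ct_{j_0}$ and $\sum j^{-2}<\infty$, we first get $V_j^2\le Ct_j$. Substituting this back gives $V_{j+1}^2\le V_j^2+\ell_j/4+Cj^{22}$. Hence
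$$
\|y_j\|^2\le\frac1{4t_j}\Big(1+\frac Cj+\frac{Ct_{j_0}}{t_j}\Big).
$$
Block $j$ therefore has expected loss at most
$$
\tfrac12\ell_j\|y_j\|^2+\tfrac12g_j\|y_{j+1}\|^2\le\frac3j+\frac C{j^2}+\frac{Cj_0^{24}}{j^{25}}.
$$
The phase costs at most $3\ln(j_1/j_0)+C$.

Throughout the phase, the offset at time $t$ has norm at most $C/\sqrt t$. Splitting each label into its conditional mean and a martingale difference shows that $\|I\|\le C\sqrt n$ at the end.

**Phase 3.** Define $z_{j_0}=I/(2t_{j_0})$ at the end of the phase. The forced labels keep every $z_j$ in $[-\frac12,\frac12]$. Put $d_j=z_j-z_{j+1}$. Let $z_j+w_j$ be the offset after the move in block $j$, and let $w_{j_1+1}$ be the initial offset. Then $\|w_{j_1+1}\|$ and $\|d_{j_1}\|$ are at most $C/\sqrt n$. Lemma C.2 gives
$$
\|w_j\|\le\|w_{j+1}\|+4j^{-2}\|d_j\|+j^{-14}.\tag{8}
$$

A forced label in block $j$ amounts to using the offset $\pm\frac12$, which then equals $z_{j-1}$. So every offset effectively used in block $j$ is within
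$$
D_j=|w_j|+|w_{j+1}|+|d_j|+|d_{j-1}|
$$
of $z_j$. Let $M_j$ be the sum of the conditionally centered labels in this block. The $M_j$ are orthogonal and satisfy $\|M_j\|^2\le\ell_{j-1}$. Updating $I$ gives
$$
d_{j-1}=\frac{M_j}{2t_{j-1}}+\theta_j,\qquad
|\theta_j|\le\frac{\ell_{j-1}}{t_{j-1}}D_j\le\frac{30}jD_j.\tag{9}
$$

Put $b_j=j^{-25/2}+n^{-1/2}$, which decreases in $j$, and $B=\max_j\|D_j\|/b_j$. By (9), both $\|d_j\|$ and $\|d_{j-1}\|$ are at most $(C+30B/300)b_j$. Summing (8), both $\|w_j\|$ and $\|w_{j+1}\|$ are at most $(C+8B/300)b_j$. Thus $B\le C+76B/300$, and so $B\le C$.

Now sum (9), using $\sum_{i>j}\ell_{i-1}/t_{i-1}^2\le(1+C/j)/t_j$ and $n\ge t_{j_1}$. This gives
$$
\|z_j\|\le\frac1{2\sqrt{t_j}}+Cj^{-25/2}+\frac{C(1+\ln(j_1/j))}{\sqrt n}
\le\frac1{2\sqrt{t_j}}\Big(1+\frac C{\sqrt j}+\frac{Cj}{j_1}\Big).
$$
The same bound holds for $\|z_j\|+\|D_j\|$. Since $\ell_{j-1}/t_j\le24/j$, block $j$ costs at most $(3/j)(1+Cj^{-1/2}+Cj/j_1)$. The phase costs at most $3\ln(j_1/j_0)+C$, and it ends with $\mathbb EI^2\le Ct_{j_0}\le Cm^2$.

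**Phase 4.** Condition on $I$. If $m<64$ or $K>m$, the loss is at most $t_{j_0}\le CK^2$.

Otherwise each run has length $s_i\ge\max\{m,m^2/(2K)\}$. Because $|I_i|\le m/4$, both arms adjacent to its final cut are among those covered by Lemma C.1. The cut therefore costs at most $mZ$, whose expectation is at most $CK$. Together with (3), the phase costs at most $\rho_mt_{j_0}+CK^2$. Finally, $\mathbb EK^2\le C$.

The four phases cost at most $6\ln(j_1/j_0)+C\le\frac14\ln(n/m^2)+C$. ∎

### C.5 Theorem 4.4

**Lower bound.** By postponing releases, we may assume that exactly one arm, the pivot, waits between arrivals. Given the past and its comparison with a pivot of quantile $v$, the newcomer is uniform on $(0,v)$ or on $(v,1)$.

Let $\delta=n^{-1/3}\le\frac18$ and $A=[\frac12-\delta,\frac12+\delta]$. Call a step a *crossing* if the newcomer's interval meets $A$ and the newcomer becomes the pivot. Let $K$ count the crossings. A crossing lands in $A$ with probability at most $6\delta$, so some pivot lies in $A$ with probability at most $2\delta+6\delta\,\mathbb EK$.

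While the pivot is outside $A$, the newcomer's interval contains $A$ with probability at least $\frac12$. The sieve must then either make a crossing or incur expected loss at least $\delta^2/2$. Therefore
$$
\mathbb EK+2\delta^{-2}\mathbb EW\ge\tfrac{n-1}2\,(1-2\delta-6\delta\,\mathbb EK).\tag{10}
$$

Crossings are also costly. Each lands outside $[\frac14,\frac34]$ with probability at least $\frac14$. The pivot then stays outside until the next crossing, whose interval contains $[\frac14,\frac34]$. Call such a crossing *wide*. There are at least $\mathbb EK/4-1$ wide crossings in expectation.

After a wide crossing before step $n$, the new pivot and the next arrival have conditional joint density at least $1$ on $[\frac14,\frac34]^2$. On the event that this arrival is higher, the next released label is already determined. With probability at least $\frac1{128}$, that event occurs and both arms are at least $\frac18$ on the wrong side of $\frac12$ for that label. Thus
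$$
\mathbb EW\ge2^{-10}(\mathbb EK/4-2).
$$

If $\mathbb EK>1/(24\delta)$, this gives $\mathbb EW\ge cn^{1/3}$ for large $n$. Otherwise (10) does.

**Upper bound.** Label each arrival against the pivot, and label the very first arm by a coin flip. Replacing the pivot by the next arrival, whatever the comparison, draws a fresh uniform pivot. We treat pivots as the arms of an infinite-armed bandit [3].

*Claim.* For any target $z\in[-\frac12,\frac12]$ and length $\ell$, the offsets $y_t$ can be made to satisfy $\mathbb E\sum_{t\le\ell}(y_t-z)^2\le C\ell^{1/3}$.

To see this, put $\delta=\ell^{-1/3}$ and draw a fresh pivot. After $s$ comparisons with a pivot, estimate its offset by $-\bar\sigma/2$, where $\bar\sigma$ is their mean label. Redraw if this estimate is farther than $\delta+\sqrt{\ln(8s^2)/(2s)}$ from $z$.

By Hoeffding's inequality, a pivot within $\delta$ of $z$ is kept forever with probability at least $\frac12$. So there are at most $2/\delta$ draws in expectation. A pivot at distance $a>2\delta$ lasts at most $Ca^{-2}\ln(2/a)$ steps in expectation. It contributes at most $C\ln(2/a)$, whose mean over a uniform draw is bounded. All other pivots contribute at most $4\delta^2\ell$ in total. Wald's identity proves the claim.

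Divide the stream into phases, each taking half of the remaining arrivals, rounded up. Their lengths $\ell_j$ decrease geometrically to $1$, with $\ell_j\le3\ell_{j+1}$. If phase $j$ starts with label sum $I_j$, apply the claim with target $z_j=[I_j/(2\ell_j)]$. Its expected loss is at most $\ell_j\mathbb Ez_j^2+C\ell_j^{1/3}$.

Put $Q_j=(|I_j|-\ell_j)_+$. By the claim and Cauchy–Schwarz,
$$
I_{j+1}=I_j-2\ell_jz_j+N_j,\qquad \|N_j\|\le C\ell_j^{2/3},
$$
so that $|I_{j+1}|\le Q_j+|N_j|$. For $a\ge0$, the function $\min(a,\ell)^2/(4\ell)+(a-\ell)_+$ is increasing, 1-Lipschitz and at most $a^2/\ell$. Hence
$$
\ell_{j+1}z_{j+1}^2+Q_{j+1}\le Q_j+N_j^2/\ell_{j+1}.
$$
Summing over $j$ shows that both the total loss and the final $|I|$ have expectation $O(n^{1/3})$.

To meet the quota exactly, run this procedure unchanged but override a label whenever its quota is exhausted. This changes $|I|/2$ labels, each at cost at most $\frac12$. ∎

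### C.6 Proposition 4.8

The median of three independent variables with distribution function $F$ has distribution function $G\circ F$. So the inputs of box $j$ are independent with distribution function $G^j$. That box fires $\lfloor n/3^{j+1}\rfloor$ times, and each time it lifts an arm below $v$ with probability $G^j(v)^3$. The $O(\log n)$ leftover arms do not affect the limit. This gives the series, and its value at the fixed point $\frac12$ of $G$.

Let $0<v<\frac12$, $w=v(1-v)$ and $w'=G(v)(1-G(v))=w^2(3+4w)$. Direct calculation gives
$$
e_2(v)=\frac{v^4}{2(1-2w)}=\frac v2-\frac{w(1-w)}{2(1-2w)}.
$$
Using $w'\le4w^2$ in the factor $(1-w')/(1-2w')$, we obtain
$$
v^3+e_2(G(v))-3e_2(v)=\frac12\Big(\frac{3w^2}{1-2w}-\frac{w'(1-w')}{1-2w'}\Big)
\ge\frac{w^3(1-2w-4w^2-16w^3)}{(1-2w)(1-8w^2)}.
$$
The right side is positive because $0<w<\frac14$. Iterating $e_2(v)<\frac13v^3+\frac13e_2(G(v))$ proves $e_2(v)<e_{\rm B3}(v)$. ∎

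### C.7 Corollary 4.9

At each level, the other arms have independent, identically distributed fresh scores. The best arm's position at any fixed level tends to infinity with $i$.

Given its quantile $u$ in the other arms' score distribution, its lift probability has a limit $\phi(u)$. For B3 this probability does not depend on the position. For SB it depends on the position only through the law of the finite ergodic chain $H_k$, since the two places in an arriving pair are symmetric. Averaging over positions gives
$$
e(u)=\int_0^u\big(\phi(s)-\mathbf 1\{s>\tfrac12\}\big)\,ds.
$$
With $x=\epsilon\sqrt{T_l}$, the best arm's quantile has density $\exp(x\Phi^{-1}(u)-x^2/2)$. Integration by parts shows that its limiting lift probability is $\psi(x)$.

At any position, the arm fails to be lifted at its first opportunity with probability at most $C_m(1-u)$, where $C_m$ depends only on $m$. For B3 one can take $C_m=2$. For SB use $\mathbb P(H_k\ge1)\le\mathbb P(H_0\ge1)+\mathbb P(M\ge1)$. The mean of $1-u$ is $\Phi(-x/\sqrt2)$, which is summable over levels. This justifies the infinite product and shows that it is positive.

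Finally, $e_{\rm B3}>e_2>e_3>\cdots$ almost everywhere, and $e_m\to0$. The strict inequalities follow, and the limit follows by monotone convergence. ∎
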